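\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tabularx,booktabs}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\spn}{span}
\newcommand{\dprob}[3]{\begin{center}\begin{minipage}{0.95\textwidth}
\textsc{#1}\smallskip\\
\begin{tabularx}{\textwidth}{@{}l@{\hspace{4pt}}X}
\textbf{Input:} & #2\\ \textbf{Question:} & #3
\end{tabularx}\end{minipage}\end{center}}

\title{Approximation Schemes for Fixed-Rank Matrix Completion\\ With Radius Constraints and Few Missing Entries}
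\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to complete a matrix so that every row has small Hamming distance to a common $r$-dimensional subspace. For a single center this is \textsc{Closest String with Wildcards}. For complete matrices it is the problem of computing row rigidity. We work over the reals (with rational input) or over a fixed finite field.

Suppose that each row has at most $k$ missing entries. For input size $N$, we compute in deterministic $N^{\poly(r,k,1/\eps)}$ time a list of subspaces of dimension at most $r$ with the following property: for every $r$-dimensional subspace $V$, one listed subspace is at most $1+\eps$ times as far as $V$ from \emph{each} row. For fixed $r$ and $k$, this gives polynomial-time approximation schemes for the radius, for the radius with outliers, and for every efficiently computable monotone norm of the row distances. To our knowledge, this is the first such scheme for row rigidity over the reals. Over $\mathrm{GF}(2)$, the previous exponent was exponential in $r$. Polynomial-size lists exist more generally when the missing entries have bounded semi-ladder index. Finally, we show that the exact problem with radius $d$ and $t$ outliers is fixed-parameter tractable with respect to $r+d+k+t$. The case of a single center answers a question of Koana, Froese, and Niedermeier [CPM~2020].
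\end{abstract}

\section{Introduction}

Measured data are often both incomplete and partly wrong. Matrix completion repairs such data by fitting a simple model, and two models have received particular attention in parameterized algorithmics. Ganian et al.~\cite{GKOS18} ask for a completion of low rank. This model is expressive, but it tolerates no wrong entry. Koana, Froese, and Niedermeier~\cite{KFN20} ask for a completion of small radius (\textsc{MinRMC}), or more generally for a center that meets an individual distance bound for each row (\textsc{ConRMC}). This model tolerates wrong entries in every row, but it consists of only one vector.

We study the common generalization, in which the center is replaced by a subspace. Let $\FF$ be a field and let $*$ mark a missing entry. We write $\delta(V,\bS[i])$ for the least number of observed entries in which row $i$ of $\bS$ differs from a vector of $V$. A nearest vector of $V$ also tells us how to complete that row.

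\dprob{Subspace MinRMC}
{A matrix $\bS\in(\FF\cup\{*\})^{n\times\ell}$ and $r,d\in\NN$.}
{Does some subspace $V\subseteq\FF^\ell$ of dimension at most $r$ satisfy $\delta(V,\bS[i])\le d$ for all rows $i$?}

\dprob{Subspace ConRMC with Outliers}
{A matrix $\bS\in(\FF\cup\{*\})^{n\times\ell}$ and $r,t,d_1,\dots,d_n\in\NN$.}
{Does some subspace $V\subseteq\FF^\ell$ of dimension at most $r$ satisfy $\delta(V,\bS[i])\le d_i$ for all but at most $t$ rows $i$?}

Our algorithms work for linear as well as for affine subspaces. Affine subspaces of dimension zero give back \textsc{MinRMC} and \textsc{ConRMC} over an arbitrary alphabet, by encoding the letters as integers. Linear subspaces with $d=0$ give low-rank matrix completion. For linear subspaces and complete $\bS$, the least feasible $d$ is the \emph{row rigidity} of $\bS$: the number of changes per row needed to reduce the rank to $r$. Such decompositions into a low-rank and a row-sparse matrix arise in Valiant's approach to circuit lower bounds~\cite{Val77} and in robust principal component analysis~\cite{CSPW11}.

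\paragraph*{Related work.}
Let $N$ be the input size and $k$ the maximum number of missing entries in a row. For a single center and $k=0$ we obtain \textsc{Closest String}. It is fixed-parameter tractable with respect to $d$~\cite{GNR03}; see Fischer and Habib~\cite{FH26} for recent progress on binary strings. Li, Ma, and Wang~\cite{LMW02} gave a polynomial-time approximation scheme (PTAS) for fixed alphabets. The exponent of such a scheme must depend on $\eps$ unless $\mathrm{FPT}=\mathrm{W[1]}$~\cite{CLPPS16}.

With unrestricted missing entries, \textsc{MinRMC} is NP-hard for $d=2$~\cite{HR15}, so it has no PTAS unless $\mathrm{P}=\mathrm{NP}$. Koana et al.~\cite{KFN20} solved \textsc{ConRMC} in $(d+1)^{d+k}N^{O(1)}$ time, where $d=\max_i d_i$. They asked whether the variant with $t$ outliers is fixed-parameter tractable with respect to $d+k+t$. Other work assumes that few rows and columns cover all missing entries~\cite{GKOS18,EGKOS21} or, for distance matrices, that no large square block is entirely missing~\cite{FGRS26}.

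For subspaces, most work concerns complete matrices and the \emph{sum} of the row distances, that is, ordinary matrix rigidity. This problem is fixed-parameter tractable with respect to $r$ plus the total number of changes~\cite{FLMSZ18}. For fixed $r$ it has a PTAS over fixed finite fields~\cite{BBBKLW19}. Cohen-Addad et al.~\cite{CFGLMNW24} gave a PTAS over $\RR$ whose exponent is $2^{\poly(r/\eps)}$. Minimizing the \emph{maximum} distance has the additional difficulty that not even one row may be served badly. The closest result to ours is due to Fomin et al.~\cite{FGPS20}, who gave a randomized PTAS for this objective on complete matrices over $\mathrm{GF}(2)$, with exponent $O(2^{4r}/\eps^4)$. We are not aware of a previous PTAS for it over $\RR$.

\paragraph*{Our contributions.}
Table~\ref{tab} summarizes the results. Throughout, $\FF$ is $\RR$ or a finite field. Call a list $\mathcal L$ of subspaces of dimension at most $r$ \emph{$\eps$-dominating} for $\bS$ if for every subspace $V$ of dimension at most $r$ there is a $V'\in\mathcal L$ with
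\[
 \delta(V',\bS[i])\le(1+\eps)\,\delta(V,\bS[i])\qquad\text{for every row } i.
\]
This is an approximate Pareto set in the sense of Papadimitriou and Yannakakis~\cite{PY00}, with one objective per row. Their general bound on the size of such sets is exponential in the number of objectives. Our main result (Theorem~\ref{thm:main}) is that, for a fixed field, an $\eps$-dominating list can be computed deterministically in $N^{\poly(r,k,1/\eps)}$ time.

\begin{table}[t]
\caption{Previous and new running times. New results hold over $\RR$ and over each fixed finite field, and they are deterministic. Notation: $N$ is the input size, $r$ the dimension, $d$ the radius, $t$ the number of outliers, $k$ the maximum number of missing entries per row, and $\lambda$ the semi-ladder index.}
\label{tab}
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Task & Previous & New & Reference\\
\midrule
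\multicolumn{4}{@{}l}{\emph{$(1+\eps)$-approximation}}\\
radius, $\RR$, $k=0$ & & $N^{\poly(r,1/\eps)}$ & Cor.~\ref{cor:ptas}\\
radius, $\mathrm{GF}(2)$, $k=0$ & $N^{O(2^{4r}/\eps^4)}$ \cite{FGPS20} & $N^{\poly(r,1/\eps)}$ & Cor.~\ref{cor:ptas}\\
sum, $\RR$, $k=0$ & $N^{2^{\poly(r/\eps)}}$ \cite{CFGLMNW24} & $N^{\poly(r,1/\eps)}$ & Cor.~\ref{cor:ptas}\\
monotone norms, outliers & & $N^{\poly(2^{r+\lambda},1/\eps)}$ & Cor.~\ref{cor:ptas}\\
radius & & $2^{\poly(r,k,1/\eps)}N^{\poly(r,1/\eps)}$ & Cor.~\ref{cor:k}\\[0.7ex]
\multicolumn{4}{@{}l}{\emph{Exact solution}}\\
one center, $t=0$ & $(d+1)^{d+k}N^{O(1)}$ \cite{KFN20} & &\\
subspace, $t$ outliers & & $2^{\poly(r,d,k,t)}N^{O(1)}$ & Thm.~\ref{thm:fpt}\\
\bottomrule
\end{tabular}
\end{table}

The list does not depend on an objective function. For fixed $r$ and $k$, it therefore gives a PTAS for the radius, for the sum, for any number of outliers, and for clustering into a fixed number of subspaces (Corollary~\ref{cor:ptas}). Compared with \cite{FGPS20} and \cite{CFGLMNW24}, the dependence of the exponent on $r$ drops from exponential to polynomial. We have not optimized this polynomial, and its degree in $1/\eps$ is larger than in~\cite{FGPS20}.

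The bound on $k$ can be relaxed to a bound on the \emph{semi-ladder index} $\lambda$ of the missing entries, at the price of a larger exponent. This covers matrices without a large entirely missing square block, and matrices whose rows show few distinct patterns of missing entries. For classes of patterns closed under deleting and duplicating rows and columns, bounded $\lambda$ is also necessary for polynomial-size dominating lists of real centers (Proposition~\ref{prop:nec}).

Lastly, \textsc{Subspace ConRMC with Outliers} is fixed-parameter tractable with respect to $r+d+k+t$ over $\RR$ and every fixed finite field (Theorem~\ref{thm:fpt}). In contrast to~\cite{FLMSZ18}, the total number of changed entries is unbounded here. The case of one center answers the question of Koana et al.

Our starting point is the idea of Li et al.~\cite{LMW02} that a few input strings determine a good center, except in the few columns where they disagree. We prove a linear-algebraic counterpart that works at all distance scales at once (Lemma~\ref{lem:core}). It leaves a bounded number of real unknowns and a bounded number of options per column. We handle the unknowns by real algebraic geometry, as is common in low-rank approximation~\cite{RSW16,CFGLMNW24}, and choose among the options one scale at a time.

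\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$. Row $i$ of a matrix $\bS$ is $\bS[i]$, and $\bS[I,J]$ is the submatrix on rows $I$ and columns $J$; a colon stands for all indices. An entry other than $*$ is \emph{observed}. For vectors $v,v'$, the distance $\delta(v,v')$ counts the positions at which both are observed and differ. For a subspace $V$ we put $\delta(V,v')=\min_{v\in V}\delta(v,v')$. We write $\ip uw=\sum_h u[h]w[h]$.

If $\FF=\RR$, then the input is rational, the output is algebraic, and we put $q=2$. Otherwise, $\FF$ is finite and $q=|\FF|$. Running times count bit operations, and $N\ge2$ is the encoding length of $\bS$. We may assume $r\le\ell$ and $d_i\le\ell$.

The \emph{semi-ladder index} of $\bS$ is the largest $\lambda$ for which there are rows $i_1,\dots,i_\lambda$ and columns $j_1,\dots,j_\lambda$ such that every entry $(i_a,j_a)$ is observed and every entry $(i_a,j_b)$ with $a<b$ is missing. This is the notion of Fabia\'nski et al.~\cite{FPST19} applied to the bipartite graph of missing entries. We have $\lambda\le k+1$, and $\lambda<2b$ if no $b\times b$ submatrix is entirely missing. Also, $\lambda$ is at most the number of distinct patterns of missing entries among the rows. It can be computed in $N^{O(\lambda+1)}$ time.

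We repeatedly use two facts about linear systems in $r$ unknowns. A solvable system is equivalent to at most $r$ of its equations, and an unsolvable system has an unsolvable subsystem of at most $r+1$ equations. By the first fact, a vector of $V$ nearest to $\bS[i]$ can be found by solving at most $(\ell+1)^r$ linear systems.

\paragraph*{Sample sets.}
Let $\mathcal P$ be a finite set of polynomials in $\nu$ variables. The \emph{zero pattern} of a point is the set of members of $\mathcal P$ that vanish there. A \emph{sample set} for $\mathcal P$ is a finite subset of $\FF^\nu$ that realizes every zero pattern occurring in $\FF^\nu$. Over a finite field we take all $q^\nu$ points. Over the reals we use the following result.

\begin{theorem}[{see \cite[Chapter~13]{BPR06}}]\label{thm:bpr}
For $\sigma$ polynomials of degree at most $\Delta$ in $\nu$ variables, with rational coefficients of bit length at most $\beta$, a sample set in $\RR^\nu$ can be computed in $(\sigma\Delta+2)^{O(\nu+1)}\beta^{O(1)}$ time. The coordinates of each point are given as elements of an explicitly represented real number field.
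\end{theorem}

Linear algebra over such a number field takes time polynomial in the size of the representation.

\paragraph*{Affine subspaces.}
The next lemma reduces the affine case to the linear one.

\begin{lemma}\label{lem:aff}
Let $\bS'$ arise from $\bS$ by appending $2\ell(r+2)+1$ all-one columns.
\begin{enumerate}
\item For every affine subspace $A$ of dimension at most $r$, there is a linear subspace $V$ of dimension at most $r+1$ with $\delta(V,\bS'[i])\le\delta(A,\bS[i])$ for all $i$.
\item If vectors $v_i$, $i\in I$, span a linear subspace of dimension at most $r+1$ and satisfy $\delta(v_i,\bS'[i])\le2\ell$, then their affine hull has dimension at most $r$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first claim, append ones to the vectors of $A$ and take the span. For the second, choose a basis among the given vectors and express any $v_i$ in it. At most $r+2$ vectors are involved, so all of them equal $1$ in some appended column. Hence the coefficients sum to $1$.
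\end{proof}

To treat affine subspaces, we thus solve the linear problem for $\bS'$ and $r+1$. We then take the affine hull of those nearest vectors that are within distance $2\ell$ of their rows, and drop the appended columns. No relevant distance exceeds $2\ell$ when $\eps\le1$. The reduction keeps $k$ and increases $\lambda$ by at most one. In the proofs of our theorems, subspaces are therefore linear and $r\ge1$.

\section{A small core of rows}\label{sec:core}

Fix $\eps\in(0,1]$ with $1/\eps\in\NN$, and fix a subspace $V$ of dimension at most $r$. Write $V$ as the row space of a matrix $\bW\in\FF^{r\times\ell}$ with columns $w_1,\dots,w_\ell$. Put $d_i=\delta(V,\bS[i])$ and choose $u_i\in\FF^r$ with $\delta(u_i\bW,\bS[i])=d_i$. For the analysis only, we number the rows such that
\[
 d_1\le d_2\le\dots\le d_n .
\]
An observed entry $(i,j)$ is \emph{correct} if $\ip{u_i}{w_j}=\bS[i,j]$, and an \emph{error} otherwise. Row $i$ has exactly $d_i$ errors.

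We look for a few rows whose correct entries imply almost all other correct entries. First we deal with the missing entries. An observed entry $(i,j)$ is a \emph{pivot} if
\[
 u_i\notin\spn\{u_a\mid a<i,\ (a,j)\text{ observed}\}.
\]
A \emph{pivot row} is a row that contains a pivot. Let $p=\min\{r(k+1),2^{r+\lambda}\}$.

\begin{lemma}\label{lem:pivot}
There are at most $p$ pivot rows.
\end{lemma}
\begin{proof}
Call row $i$ \emph{new} if $u_i\notin\spn\{u_a\mid a<i\}$. The number $r'\le r$ of new rows is the dimension of the span of all $u_i$. Each column contains at most $r'$ pivots, and every observed entry of a new row is a pivot. So the number of pivots of column $j$ outside the new rows is at most the number of new rows in which column $j$ is missing. Summing over all columns, at most $rk$ pivots lie outside the new rows. This proves the bound $r(k+1)$.

For the other bound, let $i_1<i_2<\cdots$ be the pivot rows and choose a pivot $(i_a,j_a)$ in each. Color a pair $a<b$ red if $(i_a,j_b)$ is observed, and blue otherwise. In a red clique, each vector $u_{i_b}$ lies outside the span of its predecessors. Hence a red clique has size at most $r$. A blue clique has size at most $\lambda$ by the definition of $\lambda$. By the Erd\H{o}s--Szekeres bound on Ramsey numbers~\cite{ES35}, there are fewer than $\binom{r+\lambda}{r}\le2^{r+\lambda}$ pivot rows.
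\end{proof}

A set $R$ of rows \emph{covers} a correct entry $(i,j)$ if
\[
 u_i\in\spn\{u_a\mid a\in R,\ a\le i,\ (a,j)\text{ correct}\}.
\]
In that case, every $w\in\FF^r$ satisfies
\begin{equation}\label{eq:cover}
 \bigl(\ip{u_a}{w}=\bS[a,j]\text{ for all correct }(a,j)\text{ with }a\in R,\ a\le i\bigr)
 \ \Longrightarrow\ \ip{u_i}{w}=\bS[i,j].
\end{equation}
Indeed, $w-w_j$ is then orthogonal to all these $u_a$, and hence to $u_i$.

\begin{lemma}\label{lem:core}
There is a set $R$ of at most $\rho:=p(1+1/\eps)$ rows that, for every $i$, covers all but at most $\eps d_i$ correct entries of row $i$.
\end{lemma}
\begin{proof}
Scan the rows in increasing order. Put row $i$ into $R$ if it is a pivot row, or if more than $\eps d_i$ of its correct entries are not covered by the rows chosen before. A row of $R$ covers all its own correct entries, so $R$ has the covering property. By Lemma~\ref{lem:pivot}, it remains to show that $R$ contains at most $p/\eps$ non-pivot rows.

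Call a correct entry $(i,j)$ \emph{useful} if $i$ is a non-pivot row of $R$ and the entry is not covered by $R\cap[i-1]$. Fix $i$ and $j$, and consider the useful entries and the correct pivots of column $j$ among the first $i$ rows. All of them are correct entries in rows of $R$. By the definitions, the vector $u_a$ of each of them lies outside the span of the vectors of the earlier ones. So these vectors are linearly independent. They lie in $\spn\{u_a\mid a\le i,\ (a,j)\text{ observed}\}$, whose dimension is the number of pivots of column $j$ among the first $i$ rows. Thus, in every prefix of the column, there are at most as many useful entries as erroneous pivots.

We can therefore match the $h$-th useful entry of each column to its $h$-th erroneous pivot, which lies in an earlier row. Give every error in a pivot row $a$ the weight $1/d_a$. The total weight is at most $p$. A non-pivot row $i\in R$ has more than $\eps d_i$ useful entries. Each of them is matched to an error in a row $a<i$, and $1\le d_a\le d_i$. So row $i$ is matched to weight more than $\eps$. No error is used twice, and the claim follows.
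\end{proof}

We call $R$ a \emph{core} for $V$.

\section{Approximation scheme for unbounded radius}

Once the core and its vectors $u_a$ are known, only boundedly many choices remain for each column. We first show how to make such choices with a small additive error. The proof combines the multiplicative weights argument of Hardt and Rothblum~\cite{HR10} with Raghavan's deterministic rounding~\cite{Rag88}.

\begin{lemma}\label{lem:net}
Let $A_j$, $j\in Q$, be nonempty sets of size at most $s$. Let $\mathcal F$ be a family of at most $M$ functions of the form $f(x)=\sum_{j\in Q}f_j(x_j)$ with $f_j\colon A_j\to\{0,1\}$. Assume that $s$, $M$, and $1/\gamma$ are integers that are at least $2$. In $M^{O(\gamma^{-2}\log s)}(|Q|+1)^{O(1)}$ time, one can compute a set $\mathcal N\subseteq\prod_jA_j$ such that for every $x\in\prod_jA_j$ some $y\in\mathcal N$ satisfies
\[
 f(y)\le f(x)+4\gamma|Q|\qquad\text{for all }f\in\mathcal F .
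\]
\end{lemma}
\begin{proof}
If $|Q|\le\gamma^{-2}\ln M$, then we output all of $\prod_jA_j$, which has size at most $M^{\gamma^{-2}\ln s}$. So assume $\ln M<\gamma^2|Q|$.

For a product distribution $\pi=(\pi_j)_{j\in Q}$, let $f(\pi)$ be the expectation of $f$. To \emph{update $\pi$ with $f$} means to multiply each probability $\pi_j(a)$ by $(1-\gamma)^{f_j(a)}$ and to renormalize each $\pi_j$. Starting from the uniform distribution, we generate the results of all sequences of at most $\gamma^{-2}\ln s$ updates.

Fix $x$ and consider the potential $\Psi(\pi)=-\sum_j\ln\pi_j(x_j)\ge0$. Initially it is at most $|Q|\ln s$. Suppose that $f(\pi)>f(x)+2\gamma|Q|$ for some $f$. The update with $f$ changes $\Psi$ by
\[
 -f(x)\ln(1-\gamma)+\sum_j\ln\bigl(1-\gamma f_j(\pi_j)\bigr)
 \le(\gamma+\gamma^2)f(x)-\gamma f(\pi)<-\gamma^2|Q| .
\]
This can happen at most $\gamma^{-2}\ln s$ times. Hence some generated $\pi$ satisfies $f(\pi)\le f(x)+2\gamma|Q|$ for all $f$.

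We round each generated $\pi$ to a point $y$ and put $y$ into $\mathcal N$. Under $\pi$, the function
\[
 y\mapsto\sum_{f\in\mathcal F}\frac{(1+\gamma)^{f(y)}}{\mathbb E_\pi[(1+\gamma)^{f}]}
\]
has expectation at most $M$. Each summand is a product over $j$, so conditional expectations can be computed exactly. Fixing the coordinates one by one, we find a point $y$ of value at most $M$. Then $(1+\gamma)^{f(y)}\le Me^{\gamma f(\pi)}$ for all $f$. Since $\ln(1+\gamma)\ge\gamma-\gamma^2$, we obtain
$f(y)\le f(\pi)+\gamma|Q|+\gamma^{-1}\ln M\le f(\pi)+2\gamma|Q|$.
\end{proof}

An additive error proportional to the number of all undecided columns would be too large for rows with small $d_i$. We therefore split these columns into levels. On each level, we only allow options that do no harm to rows of much smaller distance. Put
\[
 \eta=\eps/\rho\qquad\text{and}\qquad\gamma=\eps\eta/(4\rho^2).
\]
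The following definitions refer to a guess consisting of a sequence $R$ of at most $\rho$ distinct rows, numbers $(d_a)_{a\in R}$, and a matrix $\theta\in\FF^{R\times r}$. Its rows $\theta_a$ stand for the vectors $u_a$.

\paragraph*{Types.}
A \emph{type} is a pair $\tau=(B,P)$ with $B\subseteq R$, $P\subseteq[r]$, and $|B|=|P|$. There are at most $s:=2^{\rho+r}$ types, and we fix an order on them. Let $\Delta_\tau=\det\theta[B,P]$, which is $1$ if $B$ is empty. The type is \emph{available} in column $j$ if $\Delta_\tau\ne0$ and all entries $(a,j)$ with $a\in B$ are observed. Then $w_j^\tau=w_j^\tau(\theta)$ denotes the unique vector that vanishes outside $P$ and satisfies $\ip{\theta_a}{w_j^\tau}=\bS[a,j]$ for all $a\in B$.

An available type \emph{fits} a row $a\in R$ in column $j$ if $(a,j)$ is missing or $\ip{\theta_a}{w_j^\tau}=\bS[a,j]$. A set of rows of $R$ is fitted by a common type if and only if the equations $\ip{\theta_a}{w}=\bS[a,j]$ of its observed entries have a common solution $w$. To see the ``if'' direction, let $B$ index a basis of the vectors $\theta_a$ in these equations, and choose $P$ with $\Delta_\tau\neq0$.

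\paragraph*{Levels and options.}
Column $j$ is \emph{clean} if some type fits all rows of $R$ in it. Its option set $A_j$ then consists of the first such type. Otherwise, the \emph{level} of $j$ is the first row $a\in R$ such that no type fits all rows of $R$ up to and including $a$. Let $Q_a$ be the set of columns of level $a$. For $j\in Q_a$, the option set $A_j$ consists of the available types that fit every row $b\in R$ with $d_b\le\eta d_a$.

\paragraph*{Row vectors.}
For every row $i\in[n]$, consider the following equations in an unknown $u\in\FF^r$:
\begin{equation}\label{eq:row}
 \ip{u}{w_j^\tau}=\bS[i,j]\qquad\text{for $(i,j)$ observed and $\tau$ available in column $j$.}
\end{equation}
Let $U_i$ contain one solution of every solvable set of at most $r$ of these equations. Then every solvable subsystem of \eqref{eq:row} has a solution in $U_i$, and $|U_i|\le(\ell s+1)^r$.

\paragraph*{Polynomials.}
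Now regard the entries of $\theta$ as variables. Consider the pairs $(j,\tau)$ with $\tau=(B,P)$ such that column $j$ is observed in all rows of $B$. By Cramer's rule, $\Delta_\tau w_j^\tau$ is a vector of polynomials in $\theta$. Let $\mathcal P_R$ consist of
\begin{enumerate}
\item all determinants $\Delta_\tau$;
\item the polynomials $\ip{\theta_a}{\Delta_\tau w_j^\tau}-\Delta_\tau\bS[a,j]$, for all these pairs and all $a\in R$ with $(a,j)$ observed;
\item for each $i\in[n]$, all minors of the matrix with rows $(\Delta_\tau w_j^\tau,\ \Delta_\tau\bS[i,j])$, taken over all these pairs with $(i,j)$ observed.
\end{enumerate}
These are $(Ns)^{O(r)}$ polynomials of degree at most $r(r+1)$ in at most $r\rho$ variables. The zero pattern of the first two groups determines which types are available and which rows they fit. Hence it determines all levels and option sets. The third group determines the ranks of the coefficient matrix and of the augmented matrix of every subsystem of \eqref{eq:row}. Hence it determines which subsystems are solvable.

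\begin{algorithm}[t]
\caption{Computing a dominating list}\label{alg:list}
\begin{algorithmic}[1]
\ForAll{sequences $R$ of at most $\rho$ distinct rows and all $(d_a)_{a\in R}\in\{0,\dots,\ell\}^R$}
 \ForAll{$\theta$ in a sample set for $\mathcal P_R$}
  \State Compute all sets $Q_a$, $A_j$, and $U_i$. Skip $\theta$ if some $A_j$ is empty.
  \ForAll{$a\in R$}
   \State For $i\in[n]$, $u\in U_i$, let $f^a_{i,u}(x)=|\{j\in Q_a\mid \bS[i,j]\notin\{*,\ip{u}{w_j^{x_j}}\}\}|$.
   \State Compute $\mathcal N_a$ by applying Lemma~\ref{lem:net} to $Q_a$ and these functions.
  \EndFor
  \ForAll{$y\in\prod_{j\in[\ell]}A_j$ whose restriction to each $Q_a$ lies in $\mathcal N_a$}
   \State Output the row space of the matrix with columns $w_1^{y_1},\dots,w_\ell^{y_\ell}$.
  \EndFor
 \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\FF$ be $\RR$ or a finite field, let $\eps\in(0,1]$, and put $m=\min\{r+k,2^{r+\lambda}\}$. An $\eps$-dominating list for $\bS$ can be computed deterministically in $(qN)^{\poly(m,1/\eps)}$ time. This holds both for linear and for affine subspaces of dimension at most $r$.
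\end{theorem}
\begin{proof}
We show that, for $1/\eps\in\NN$, the output of Algorithm~\ref{alg:list} is $3\eps$-dominating for linear subspaces. The theorem follows by rescaling $\eps$ and by Lemma~\ref{lem:aff}.

Fix $V$ and use the notation of Section~\ref{sec:core}. Consider the iteration in which $R$ is a core for $V$, listed in increasing order, and the numbers $d_a$ are the true distances. Let $\theta^*$ have the rows $u_a$, $a\in R$. The sample set contains a point $\theta$ with the same zero pattern as $\theta^*$. So availability, fitting, levels, and option sets are the same for both.

If $j\in Q_a$, then for $\theta^*$ the equations of the rows of $R$ up to $a$ have no common solution. In particular, $w_j$ violates one of them. So some row $b\in R$ with $b\le a$ has an error in column $j$. It follows that
\begin{equation}\label{eq:size}
 |Q_a|\le\rho d_a .
\end{equation}

\emph{A target choice.} We define $x_j\in A_j$ for all columns, which also shows that $\theta$ is not skipped. For a clean column there is only one option. For $j\in Q_a$ we distinguish two cases.
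\begin{enumerate}
\item[(A)] No row $b\in R$ with $d_b\le\eta d_a$ has an error in column $j$. Let $x_j$ be a type that fits all rows of $R$ whose entry in column $j$ is correct. It exists because $w_j$ solves their equations. It belongs to $A_j$ by the assumption of this case.
\item[(B)] Some such row has an error in column $j$. Let $x_j$ be a type that fits all rows of $R$ before $a$. It exists by the definition of the level. By \eqref{eq:size} we have $d_a\ge1$, and $\eta<1$. So all rows $b$ with $d_b\le\eta d_a$ come before $a$, and $x_j\in A_j$.
\end{enumerate}
By Lemma~\ref{lem:net}, the algorithm considers some $y$ with
\begin{equation}\label{eq:net}
 f^a_{i,u}(y)\le f^a_{i,u}(x)+4\gamma|Q_a|\qquad\text{for all }a\in R,\ i\in[n],\ u\in U_i .
\end{equation}
Let $V'$ be the subspace that it outputs for $y$.

\emph{The distance of a row.} Fix a row $i$. Take all equations of \eqref{eq:row} that $u_i$ satisfies for $\theta^*$. The corresponding subsystem for $\theta$ is solvable as well, so it has a solution $u\in U_i$. Say that a type $\tau$ causes a \emph{mismatch} in column $j$ if $(i,j)$ is observed and $\ip{u}{w_j^\tau(\theta)}\ne\bS[i,j]$. We bound the number of mismatches caused by $y$.

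Let $E$ be the set of columns $j$ for which $(i,j)$ is an error or a correct entry not covered by $R$. Let $E'$ be the set of columns in which some row $b\in R$ with $d_b\le\eta d_i$ has an error. Then
\[
 |E|\le(1+\eps)d_i\qquad\text{and}\qquad|E'|\le\rho\eta d_i=\eps d_i .
\]
From \eqref{eq:cover} and the choice of $u$, we obtain the following.
\begin{itemize}
\item[($\star$)] In a column $j\notin E$, no mismatch is caused by a type that fits all rows $b\in R$ with $b\le i$ and $(b,j)$ correct.
\end{itemize}
We now go through three kinds of columns.

First, in a clean column, $y_j$ fits all of $R$. By $(\star)$, all mismatches in clean columns lie in $E$.

Second, consider a level $a$ with $d_i\le\eta d_a$. Every row $b\in R$ with $b\le i$ has $d_b\le\eta d_a$. So $(\star)$ applies to every option of every column of $Q_a\setminus E$. Again, all mismatches lie in $E$.

Third, consider a level $a$ with $\eta d_a<d_i$. We claim that $x$ causes no mismatch in a column $j\in Q_a\setminus(E\cup E')$. In case (A), this follows from $(\star)$. In case (B) we must have $a>i$, since otherwise $d_a\le d_i$ and thus $j\in E'$. So $x_j$ fits all rows of $R$ up to $i$, and $(\star)$ applies. This proves the claim. By \eqref{eq:size} and \eqref{eq:net}, the number of mismatches caused by $y$ in $Q_a$ is at most
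\[
 |Q_a\cap(E\cup E')|+4\gamma\rho\, d_i/\eta=|Q_a\cap(E\cup E')|+\eps d_i/\rho .
\]

There are at most $\rho$ levels. Summing up, we get
\[
 \delta(V',\bS[i])\le|E|+|E'|+\eps d_i\le(1+3\eps)d_i .
\]
The subspace $V'$ does not depend on $i$, so the list is $3\eps$-dominating.

\emph{Running time.} Since $\lambda\le m+1$, we can compute $\lambda$, and hence $\rho$, within the claimed time. There are $N^{O(\rho)}$ choices of $R$ and the numbers $d_a$. By Theorem~\ref{thm:bpr}, each sample set is computed in $(qNs)^{O(r^2\rho)}$ time. Lemma~\ref{lem:net} is applied with $M=n(\ell s+1)^r$, so there are $M^{O(\rho\gamma^{-2}\log s)}$ choices of $y$. All other steps are linear algebra. The numbers $r$, $\rho$, $1/\gamma$, and $\log s$ are polynomial in $m$ and $1/\eps$, which gives the bound.
\end{proof}

Call $\Phi\colon\RR_{\ge0}^n\to\RR_{\ge0}$ an \emph{objective} if it is nondecreasing in each coordinate, satisfies $\Phi(\alpha z)\le\alpha\Phi(z)$ for all $\alpha\ge1$, and its values at integer vectors can be compared in polynomial time.

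\begin{corollary}\label{cor:ptas}
Let $\FF$, $\eps$, and $m$ be as in Theorem~\ref{thm:main}, let $\Phi$ be an objective, and let $c\ge1$. Consider the problem of choosing subspaces $V_1,\dots,V_c$ of dimension at most $r$ that minimize
\[
 \Phi\Bigl(\bigl(\min\nolimits_{h\in[c]}\delta(V_h,\bS[i])\bigr)_{i\in[n]}\Bigr).
\]
A $(1+\eps)$-approximate solution can be computed deterministically in $(qN)^{c\cdot\poly(m,1/\eps)}$ time.
\end{corollary}
\begin{proof}
Evaluate all $c$-tuples from an $\eps$-dominating list. One of them dominates an optimal tuple member by member. Its vector of distances is coordinatewise at most $1+\eps$ times the optimal one.
\end{proof}

For $c=1$, the maximum gives \textsc{Subspace MinRMC}, and for complete matrices row rigidity. The $(t+1)$-st largest coordinate gives the radius with $t$ outliers, where $t$ may be part of the input. The sum gives matrix rigidity. Theorem~\ref{thm:main} also applies directly to individual distance bounds: on a yes-instance of \textsc{Subspace ConRMC with Outliers}, we find a subspace that meets the bounds $(1+\eps)d_i$ with at most $t$ outliers.

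We close this section by showing that the condition on $\lambda$ cannot be removed from Theorem~\ref{thm:main}. The statement concerns dominating lists and does not exclude a PTAS for a particular objective.

\begin{proposition}\label{prop:nec}
Let $\mathcal C$ be a class of patterns of missing entries that is closed under deleting and duplicating rows and columns. If the semi-ladder index is unbounded on $\mathcal C$, then real matrices with patterns in $\mathcal C$ do not all have $\frac12$-dominating lists of polynomial size, even for affine subspaces of dimension zero.
\end{proposition}
\begin{proof}
Take a $\lambda\times\lambda$ pattern in $\mathcal C$ that, suitably ordered, is observed on the diagonal and missing above it. Replace column $a$ by a block of $4^a$ copies. Replace row $a$ by copies $(a,z)$ for $z\in[4^\lambda]$. Row $(a,z)$ has the value $z$ throughout block $a$. Its other observed entries lie in earlier blocks and are set to zero.

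Given $z_1,\dots,z_\lambda\in[4^\lambda]$, consider the center that equals $z_a$ on block $a$. Its distance to row $(a,z_a)$ is less than $4^a/3$. A center dominating it has distance less than $4^a/2$ to this row, so it equals $z_a$ on more than half of block $a$. Hence the list has at least $4^{\lambda^2}$ members, whereas $N=2^{O(\lambda)}$.
\end{proof}

\section{Combined parameter $r+d+k+t$}

Let $d=\max_i d_i$. With $\eps=1/(d+1)$, Theorem~\ref{thm:main} solves \textsc{Subspace ConRMC with Outliers} exactly, but the parameters appear in the exponent of $N$. We now remove them from there. As in the search tree of Gramm et al.~\cite{GNR03}, we start close to a solution and branch on columns that must change. The new difficulty is that a changed column has infinitely many possible values over $\RR$.

Put $e=d+k+1$ and $h=2r(r+2)e$. Let $\bS_0$ be $\bS$ with all missing entries set to zero. A \emph{start} consists of a set $I$ of at least $n-t$ rows, a matrix $\bW'\in\FF^{r\times\ell}$, and vectors $u_i'\in\FF^r$ with $\delta(u_i'\bW',\bS_0[i])\le(r+1)e$ for all $i\in I$. The start is \emph{good} if there are a set $I^*\subseteq I$ of at least $n-t$ rows, a set $C^*$ of at most $h$ columns, a matrix $\bW\in\FF^{r\times\ell}$, and vectors $u_i\in\FF^r$ such that
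\begin{itemize}
\item $\delta(u_i\bW,\bS[i])\le d_i$ for all $i\in I^*$, and
\item outside $C^*$, we have $\bW=\bW'$ and $u_i\bW=u_i'\bW'$ for all $i\in I^*$.
\end{itemize}

\begin{lemma}\label{lem:start}
In $2^{\poly(r,d,k,t)}N^{O(1)}$ time, one can compute at most $2^{r+t}$ starts such that, on a yes-instance, one of them is good. Over $\RR$, their entries are rational and have polynomial bit length.
\end{lemma}
\begin{proof}
Begin with $I=[n]$ and $B=\emptyset$. As long as some $i\in I$ has $\delta(\spn\bS_0[B],\bS_0[i])>(r+1)e$, branch into removing $i$ from $I$ or adding $i$ to $B$. Abandon a branch if $|I|<n-t$ or $|B|>r$. To test the distance and to find a nearby vector, we repeatedly find at most $r+1$ inconsistent equations and branch on which one to drop. This takes $(r+1)^{(r+1)e}N^{O(1)}$ time. When no distant row is left, let $\bW'$ be $\bS_0[B]$ padded with zero rows, and choose the vectors $u_i'$ accordingly. For $i\in B$, choose them such that $u_i'\bW'=\bS_0[i]$.

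Consider a solution $V$ with non-outlier set $I^*$ and nearest vectors $v_i\in V$ for $i\in I^*$. Then $\delta(v_i,\bS_0[i])\le e$. Follow the branch that adds the current row to $B$ exactly if it lies in $I^*$. Suppose that a row $i$ is added although $v_i\in\spn\{v_b\mid b\in B\}$. The same linear combination of the rows of $\bS_0[B]$ is within distance $(|B|+1)e\le(r+1)e$ of $\bS_0[i]$, a contradiction. So the vectors $v_b$, $b\in B$, stay independent, and this branch is never abandoned.

For its start, the differences $v_i-u_i'\bW'$ with $i\in I^*$ have at most $(r+2)e$ nonzero entries each. They span a space of dimension at most $2r$. Choosing a basis among them shows that all of them vanish outside a set $C^*$ of at most $h$ columns.

Let $V_0=\spn\{v_i\mid i\in I^*\}$. Outside $C^*$, we have $v_b=\bS_0[b]$ for $b\in B$, and every vector of $V_0$ agrees there with a linear combination of these $v_b$. So the $v_b$ extend to a basis of $V_0$ by vectors that vanish outside $C^*$. Let $\bW$ consist of this basis, in the same order as in $\bW'$ and padded with zero rows. Choose $u_i$ with $u_i\bW=v_i$. This shows that the start is good.
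\end{proof}

Fix a start. Let $D_i$ be the set of observed positions at which $\bS[i]$ differs from $u_i'\bW'$, so $|D_i|\le(r+1)e$. Algorithm~\ref{alg:fpt} maintains a set $C$ of columns in which $\bW'$ may be changed. Given $C$, put $b_i=d_i-|D_i\setminus C|$. Let $J$ be a set of at most $r$ columns of $\bW'$ outside $C$ that span all its columns outside $C$. A matrix $\bX\in\FF^{r\times C}$ \emph{serves} row $i$ if some $u\in\FF^r$ satisfies
\begin{equation}\label{eq:serve}
 (u-u_i')\bW'[:,J]=0\qquad\text{and}\qquad\delta(u\bX,\bS[i,C])\le b_i .
\end{equation}
The inner loop of the algorithm alternates between candidates and counterexamples, as in the progressive exploration of Fabia\'nski et al.~\cite{FPST19}.

\begin{algorithm}[t]
\caption{$\textsc{Search}(I,C)$, first called with the row set $I$ of a start and $C=\emptyset$}\label{alg:fpt}
\begin{algorithmic}[1]
\State \textbf{if} $|I|<n-t$ or $|C|>h$ \textbf{then return No}.\label{l:no}
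\State Let $Y=\emptyset$.
\While{some $\bX\in\FF^{r\times C}$ serves all rows of $Y$}\label{l:find}
 \State \textbf{if} $\bX$ serves all rows of $I$ \textbf{then return Yes}.
 \State Add to $Y$ a row of $I$ that $\bX$ does not serve.
\EndWhile
\State Call $\textsc{Search}(I\setminus\{i\},C)$ for each $i\in Y$.
\State Call $\textsc{Search}(I,C\cup\{j\})$ for each $j\in J\cup\bigcup_{i\in Y}(D_i\setminus C)$.
\State \textbf{return Yes} if some call does, and \textbf{No} otherwise.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:loop}
The while-loop of Algorithm~\ref{alg:fpt} adds at most $2^{O(h^2)}$ rows to $Y$.
\end{lemma}
\begin{proof}
A row with $b_i<0$ is never served, so it can only be the last row added. Label every other row $i$ with the pair $(K,b_i)$, where $K\subseteq C$ is its set of observed columns in $C$. There are at most $(d+1)2^h$ labels.

Fix a label $(K,b)$, and associate with each row $i$ of this label the point $z_i=(u_i',\bS[i,K])\in\FF^r\times\FF^K$. Fix $\bX$ and a set of at most $b$ columns in which mismatches are allowed. Then \eqref{eq:serve} becomes a homogeneous linear system in $(u,z_i)$, and its solutions project onto a subspace of $\FF^r\times\FF^K$. So there is a union $T(\bX)$ of at most $2^h$ subspaces such that $\bX$ serves row $i$ if and only if $z_i\in T(\bX)$.

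Let $i_1,i_2,\dots$ be the rows of this label in the order in which they are added, and let $\bX_a$ be the matrix that failed to serve $i_a$. For each subspace of $T(\bX_a)$, choose a linear form that vanishes on it but not at $z_{i_a}$. Let $g_a$ be the product of these forms. Then $g_a(z_{i_a})\ne0$, and $g_a(z_{i_{a'}})=0$ for all $a'<a$. Hence the polynomials $g_a$ are linearly independent. They have degree at most $2^h$ in at most $r+h$ variables, so there are at most $(2^h+1)^{r+h}$ of them. Since $r,d\le h$, the claim follows.
\end{proof}

\begin{theorem}\label{thm:fpt}
Over $\RR$ and over finite fields, \textsc{Subspace ConRMC with Outliers} can be solved deterministically in $q^{\poly(r,d,k,t)}N^{O(1)}$ time, where $d=\max_id_i$.
\end{theorem}
\begin{proof}
We run Algorithm~\ref{alg:fpt} for every start from Lemma~\ref{lem:start}.

Suppose that it returns \textbf{Yes} with a matrix $\bX$. Replace the columns $C$ of $\bW'$ by $\bX$. For $i\in I$, take $u$ as in \eqref{eq:serve}. By the choice of $J$, we have $u\bW'=u_i'\bW'$ outside $C$. So the distance of row $i$ to the new row space is at most $|D_i\setminus C|+b_i=d_i$. As $|I|\ge n-t$, we have a yes-instance.

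Conversely, consider a good start. Call a recursive call \emph{promising} if $I^*\subseteq I$ and $C\subseteq C^*$. The first call is promising, and no promising call stops in Line~\ref{l:no}. The recursion is finite. It therefore suffices to show that a promising call whose loop ends without the answer \textbf{Yes} makes another promising call.

Assume that it does not. Then $Y\subseteq I^*$, and neither $J$ nor any set $D_i\setminus C$ with $i\in Y$ meets $C^*$. Let $i\in Y$. On $J$ we have $u_i\bW'=u_i\bW=u_i'\bW'$. On $D_i\setminus C$, the vector $u_i\bW$ equals $u_i'\bW'$ and thus differs from $\bS[i]$ in every position. So $u_i\bW$ has at most $b_i$ mismatches in $C$. Hence $\bW[:,C]$ serves all rows of $Y$. This contradicts the termination of the loop.

It remains to bound the running time. Whether a given $\bX$ serves a row is tested by solving at most $2^h$ linear systems. These are subsystems of one system with at most $r+h$ equations in $r$ unknowns. So the outcome depends only on which minors of its augmented matrix vanish. By Lemma~\ref{lem:loop}, all rows of $Y$ together give $2^{O(h^2)}$ minors. They are polynomials of degree at most $r+1$ in the at most $rh$ entries of $\bX$. We implement Line~\ref{l:find} by testing all points of a sample set for them. The polynomials are built only from the input and the start, so the bit lengths do not grow from one iteration to the next. By Theorem~\ref{thm:bpr}, one call takes $q^{O(rh^3)}N^{O(1)}$ time, not counting recursion. The recursion has depth at most $h+t+1$, and each call makes $2^{O(h^2)}$ further calls.
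\end{proof}

By Lemma~\ref{lem:aff}, the theorem also applies to a single real center. Entries of such a center that encode no letter can be replaced by any letter without increasing a distance. Thus \textsc{ConRMC} with $t$ outliers is fixed-parameter tractable with respect to $d+k+t$ over arbitrary alphabets. Combining our two algorithms also removes $k$ from the exponent of the approximation scheme.

\begin{corollary}\label{cor:k}
Over $\RR$ and over finite fields, the optimal radius of \textsc{Subspace MinRMC} can be approximated within a factor of $1+\eps$ in $q^{\poly(r,k,1/\eps)}N^{\poly(r,1/\eps)}$ time.
\end{corollary}
\begin{proof}
Use Theorem~\ref{thm:fpt} to test all radii up to $k/\eps$. If none is feasible, then the optimal radius $d$ satisfies $k<\eps d$. The complete matrix $\bS_0$ then has optimal radius at most $d+k\le(1+\eps)d$. Corollary~\ref{cor:ptas} applied to $\bS_0$ returns a subspace of radius at most $(1+\eps)^2d$, and its radius for $\bS$ is no larger. Rescaling $\eps$ completes the proof.
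\end{proof}

\section{Conclusion}

\textsc{Closest String} has a PTAS and is fixed-parameter tractable with respect to the radius. We showed that both properties survive when the center is replaced by a subspace of bounded dimension over $\RR$ or a fixed finite field, even with a bounded number of missing entries per row. Moreover, one polynomial-size list of subspaces approximates the distances of all rows simultaneously.

Three questions remain open.
\begin{itemize}
\item How small can the exponent in Theorem~\ref{thm:main} be? For complete matrices, is $N^{O(r/\eps^2)}$ time enough to approximate row rigidity?
\item Can $k$ be replaced by the semi-ladder index $\lambda$ in Theorem~\ref{thm:fpt}? Theorem~\ref{thm:main} only gives polynomial time when $r$, $d$, and $\lambda$ are constant.
\item Over $\RR$, our subspaces may have irrational generators. Is there a PTAS if the subspace must be rational and is compared with the best rational subspace?
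\end{itemize}

\end{document}
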